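# THE COST OF FULL CONVERGENCE FOR INEXACT PROXIMAL POINT ALGORITHMS IN NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider locally Lipschitz multiobjective problems on closed subsets of $\mathbb R^n$, $n\ge3$, whose initial sublevel set lies inside a known cube. We give an inexact proximal point algorithm whose reported iterates converge to a Pareto-Clarke critical point for every such problem. No convexity or Łojasiewicz inequality is assumed. An $\epsilon$-critical point is reached after $O(\epsilon^{-(n-1)/2})$ box-constrained proximal subproblems with a fixed parameter. This order is optimal. No deterministic or randomized method based on such subproblems and on derivatives can guarantee both a better rate and convergent iterates, even for a single $C^2$ objective whose critical points are all global minimizers. In particular, for $n\ge6$, no such method combines full convergence with the classical $O(\epsilon^{-2})$ bound. For $C^r$ objectives accessed through their derivatives, $r\ge2$, the exact order is $\epsilon^{-(n-1)/r}$.

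**KEYWORDS:** Multiobjective optimization; Inexact proximal point algorithm; Pareto-Clarke critical point; Full convergence; Oracle complexity.

**AMS Subject Classification:** 90C26, 90C29, 90C60.

## 1. Introduction

Decision problems in management and engineering often involve several conflicting criteria, which need be neither smooth nor convex. A numerical method for such a problem is asked to do two things. It should find nearly critical decisions quickly, and the decisions it proposes should settle down. This paper determines to what extent the two requirements can be met together.

For $y,z\in\mathbb R^m$, write $y\preceq z$ if $y_i\le z_i$ for all $i$. We study the problem
$$\min_{x\in C}F(x),\tag{1.1}$$
where $C\subset\mathbb R^n$ is nonempty and closed and $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. The scalar case $m=1$ is included.

In 2005, Bonnel, Iusem and Svaiter [6] extended the proximal point method to convex vector problems. In 2018, Bento et al. [4] treated locally Lipschitz objectives. In 2020, Amir and Petrot [2] allowed each subproblem to be solved only up to an $\epsilon$-quasi weak Pareto solution, under a relative error criterion. Their general result concerns cluster points. For convergence of the whole sequence, called *full convergence*, they require in particular a quasiconvex $F$, a convex $C$ and summable relative errors.

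The same division runs through nonconvex optimization. Full convergence is known under the Kurdyka-Łojasiewicz inequality [1, 3] and for generic semialgebraic problems [10]. Examples show that particular methods can have bounded divergent iterates [1, 13]. Complexity bounds, on the other hand, need no such structure. Gradient and proximal steps reach an $\epsilon$-critical point in $O(\epsilon^{-2})$ iterations. Regularized Taylor steps for a $C^r$ objective need $O(\epsilon^{-r/(r-1)})$ iterations [5], which is optimal when the dimension may grow with $1/\epsilon$ [8].

These results leave open whether divergence is a defect of the known methods, which restarts, safeguards or randomization might repair. A bounded run always has a convergent subsequence, but an algorithm must choose its answers without knowing the future of the run.

In this paper we answer the question for $n\ge3$, assuming that the initial sublevel set lies inside a known cube.

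- Full convergence can always be achieved. The reported iterates of Algorithm 4.1 converge to a Pareto-Clarke critical point. Accuracy $\epsilon$ costs $O(\epsilon^{-(n-1)/2})$ inexact proximal steps, or $O(\epsilon^{-(n-1)/r})$ derivative evaluations if $F\in C^r$ (Theorem 4.1).
- These orders are optimal among all fully convergent methods that use the same information, including randomized ones (Theorem 5.1 and Corollary 5.4). Thus a method of this kind with the $O(\epsilon^{-2})$ guarantee must diverge on some $C^2$ problem as soon as $n\ge6$.
- If the subproblem of [2] may be centred outside its sublevel constraint, which makes it a global problem, then $O(\epsilon^{-2})$ subproblems give full convergence in every dimension, with all objectives nonincreasing (Theorem 4.2).

Several ingredients have precedents. Trapping a descent by sampling hyperplanes is due to Vavasis [18], and was refined by Bubeck and Mikulincer [7] and by Hollender and Zampetakis [12]. The last paper reaches the order $\epsilon^{-(n-1)/2}$ for smooth functions on a cube. There the accuracy is fixed in advance, and convergence of the answers as $\epsilon\to0$ is not required. Space-filling curves are a standard tool of global optimization [16], and our forward-moving parameter is a version of the leftmost path argument of computability theory [15]. The lower bound uses the idea of a resisting oracle [14], repeated at infinitely many scales as in the asymptotic setting of [17]. We know of no earlier lower bound that results from requiring the iterates to converge.

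## 2. Preliminaries

In this section, we fix the notation and the standing assumption.

The Clarke directional derivative of a locally Lipschitz function $f$ is
$$f^\circ(x,v)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$
A vector $v$ lies in the Clarke tangent cone $T_C(x)$ if, whenever $C\ni x^k\to x$ and $t_k\downarrow0$, there are $v^k\to v$ with $x^k+t_kv^k\in C$; see [9]. A point $x\in C$ is *Pareto-Clarke critical* if $\max_if_i^\circ(x,v)\ge0$ for all $v\in T_C(x)$.

Put $\mathbf 1=(1,\dots,1)$ and
$$\Gamma(y,w)=\min_i\,\big(f_i(y)-f_i(w)\big).$$
A point $y\in X$ is an *$\epsilon$-quasi weak Pareto solution* for $F$ on $X$ if $\Gamma(y,w)\le\epsilon\|w-y\|$ for all $w\in X$. We measure criticality by the local form of this condition.

**Definition 2.1.** The *slope* of problem (1.1) at $y\in C$ is
$$s(y)=\limsup_{C\ni w\to y,\ w\neq y}\frac{\max\{\Gamma(y,w),0\}}{\|w-y\|},$$
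with $s(y)=0$ at isolated points. The point $y$ is *$\epsilon$-critical* if $s(y)\le\epsilon$.

If $F$ is $C^1$ and $C=\mathbb R^n$, then $s(y)$ is the distance from $0$ to the convex hull of the gradients $\nabla f_i(y)$. This is the length of the steepest descent direction of [11]. For $m=1$ it is the norm of the gradient.

Let $\Omega(x)=\{w\in C:F(w)\preceq F(x)\}$. A *box* is a product of $n$ nondegenerate compact intervals. Our standing assumption is the following.

**(H)** We are given $x^0\in C$ and a cube $B_0$ with $\Omega(x^0)\subset\operatorname{int}B_0$.

We will use the function
$$g(x)=\max_i\,\big(f_i(x)-f_i(x^0)\big).$$
Then $\Omega(x^0)=\{x\in C:g(x)\le0\}$. Considering an index at which $g(w)$ is attained, we see that
$$\Gamma(y,w)\le g(y)-g(w).\tag{2.1}$$

Finally, we recall the Hölder property of the Hilbert curve.

**Proposition 2.2.** (See [16].) *For every $d\ge1$ there are a constant $\kappa_d$ and a map $\gamma$ of $[0,1]$ onto $[0,1]^d$ such that $\|\gamma(t)-\gamma(t')\|\le\kappa_d|t-t'|^{1/d}$.*

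## 3. Approximate optimality conditions

In this section, we relate the slope to Pareto-Clarke criticality and isolate the two properties of an inexact proximal step that we need.

**Proposition 3.1.** *If $C\ni x^k\to\bar x$ and $s(x^k)\to0$, then $\bar x$ is Pareto-Clarke critical.*

*Proof.* Let $v\in T_C(\bar x)$. Choose $t_k\downarrow0$ so small that
$$\Gamma(x^k,w)\le\big(s(x^k)+1/k\big)\|w-x^k\|$$
for all $w\in C$ with $\|w-x^k\|\le t_k(1+\|v\|)$. Take $v^k\to v$ with $x^k+t_kv^k\in C$. Then some index $i$ satisfies
$$\frac{f_i(x^k+t_kv^k)-f_i(x^k)}{t_k}\ge-\big(s(x^k)+1/k\big)\|v^k\|$$
for infinitely many $k$. Since $f_i$ is locally Lipschitz, replacing $v^k$ by $v$ changes the left side by $o(1)$. Hence $f_i^\circ(\bar x,v)\ge0$. □

Fix $\lambda>0$ and $\sigma\in[0,1)$. For $y,z\in\mathbb R^n$, put
$$Q_{z,y}(w)=\frac\lambda2\Big(\|w-z\|^2-\|y-z\|^2+\sigma\|y-z\|\,\|w-y\|\Big).$$
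The error criterion of [2], with equal weights, asks that $y\in X$ be an $\epsilon$-quasi weak Pareto solution for $F+\frac\lambda2\|\cdot-z\|^2\mathbf 1$ on $X$, with $\epsilon\le\sigma\frac\lambda2\|y-z\|$. Equivalently,
$$\Gamma(y,w)\le Q_{z,y}(w)\quad\text{for all }w\in X.\tag{3.1}$$

**Lemma 3.2.** *Let $a=\lambda(1-\sigma)/4$, $b=2\lambda/(1-\sigma)$ and $d=\|y-z\|$. Then, for all $w$,*
$$Q_{z,y}(w)\le b\|w-z\|^2-ad^2,\tag{3.2}$$
$$Q_{z,y}(w)\le bd\|w-y\|+\tfrac\lambda2\|w-y\|^2.\tag{3.3}$$

*Proof.* The first inequality follows from
$$\sigma d\|w-y\|\le\sigma d^2+d\|w-z\|\le\sigma d^2+\frac{1-\sigma}2d^2+\frac{\|w-z\|^2}{2(1-\sigma)}.$$
The second follows from $\|w-z\|^2-d^2\le2d\|w-y\|+\|w-y\|^2$. □

**Definition 3.3.** Let $r\ge2$ be an integer and let $a,b>0$. A *step oracle of order $r$* receives a box $B\subset B_0$ that meets $C$, and a point $z\in B$. It returns a point $y=P_B(z)\in C\cap B$, together with $g(y)$, such that

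**(P1)** $g(y)+a\|y-z\|^r\le g(w)+b\|w-z\|^r$ for all $w\in C\cap B$;

**(P2)** $s(y)\le b\|y-z\|^{r-1}$ if $y\in\operatorname{int}B$.

**Proposition 3.4.** *Each of the following is a step oracle.*

*(i) The inexact proximal step, of order $2$: return any $y\in C\cap B$ such that*
$$g(y)-g(w)\le Q_{z,y}(w)\quad\text{for all }w\in C\cap B.\tag{3.4}$$

*(ii) The Taylor step, of order $r$, when $F\in C^r$. Let $T_i$ be the Taylor polynomial of $f_i$ of degree $r-1$ at $z$. Let $M>0$ be such that, for all $z,w\in B_0$,*
$$|f_i(w)-T_i(w)|\le M\|w-z\|^r,\qquad\|\nabla f_i(w)-\nabla T_i(w)\|\le M\|w-z\|^{r-1}.$$
*Return a minimizer over $C\cap B$ of $w\mapsto\max_i(T_i(w)-f_i(x^0))+2M\|w-z\|^r$.*

*Proof.* (i) A minimizer of $g+\frac\lambda2\|\cdot-z\|^2$ over $C\cap B$ satisfies (3.4), so a suitable $y$ exists. Property (P1) follows from (3.2). Property (P2) follows from (2.1) and (3.3).

(ii) The function $\max_i(T_i-f_i(x^0))$ differs from $g$ by at most $M\|\cdot-z\|^r$. This gives (P1) with $a=M$ and any $b\ge3M$. Let $d=\|y-z\|$. As $w\to y$ in $C\cap B$, minimality gives
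$$\min_i\big(T_i(y)-T_i(w)\big)\le2M\big(\|w-z\|^r-d^r\big)\le\big(2rMd^{r-1}+o(1)\big)\|w-y\|.$$
Replacing $T_i$ by $f_i$ adds at most $(Md^{r-1}+o(1))\|w-y\|$. So (P2) holds with $b=(2r+1)M$. □

**Remark 3.5.** By (2.1), the point in (i) satisfies the criterion (3.1) with $X=C\cap B$. For $r=2$, $m=1$ and $C=\mathbb R^n$, the step in (ii) is a gradient step projected onto $B$.

## 4. A Fully Convergent Inexact Proximal Point Algorithm

In this section, we assume (H). In Subsections 4.1–4.3 we also assume that $n\ge3$ and that a step oracle of order $r$ is given.

For $y\in C\cap B$ and $\epsilon>0$, the procedure $\mathrm{Descent}(y)$ sets $w_0=y$ and computes $w_{l+1}=P_B(w_l)$ until $\|w_{l+1}-w_l\|^{r-1}\le\epsilon$. It then returns $x=w_{l+1}$.

By (P1) with $w=z$, a step of length $d$ lowers $g$ by at least $ad^r$. So every step except the last lowers $g$ by at least $a\epsilon^{r/(r-1)}$, and also by at least $a\epsilon d$. The procedure therefore terminates, and
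$$g(x)\le g(y),\qquad\|x-y\|\le\epsilon^{1/(r-1)}+\frac{g(y)-g(x)}{a\epsilon}.\tag{4.1}$$
By (P2), $s(x)\le b\epsilon$ if $x\in\operatorname{int}B$.

For a box $B$, let $R$ be its diameter. Let $H_B$ be its section by the hyperplane through its centre orthogonal to a longest edge. By Proposition 2.2, there is a map $\gamma_B$ of $[0,1]$ onto $H_B$ with
$$\|\gamma_B(t)-\gamma_B(t')\|\le\kappa R\,|t-t'|^{1/(n-1)},\qquad\kappa=\kappa_{n-1}.$$
We set $\gamma_B(t)=\gamma_B(1)$ for $t>1$, and we put
$$\delta(t)=b(\kappa R)^r\,t^{r/(n-1)}.$$
If $z=\gamma_B(\theta)$ and $y=P_B(z)$, then (P1) gives
$$g(w)\ge g(y)+a\|y-z\|^r-\delta(t)\quad\text{for all }w\in C\cap\gamma_B([\theta,\theta+t]).\tag{4.2}$$

The algorithm keeps a box $B$, a record point $p$ and a parameter $\theta$. It moves along $\gamma_B$, trying to prove that $g>g(p)$ on $C\cap H_B$. If it succeeds, it discards half of the box. If it gets stuck, it finds a nearly critical point close to $\gamma_B(\theta)$.

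### 4.1. Algorithm

INITIALIZATION: Set $B=B_0$, $\theta=0$ and $p=P_B(x^0)$.

STOPPING CRITERION: If this first call gives $p=x^0$, set $x^k=x^0$ for all $k$ and stop.

ITERATIVE STEP: For $k=1,2,\dots$, put $\epsilon=2^{-k}$ and compute $x^k$ as follows. The values of $B$, $\theta$ and $p$ carry over from one iteration to the next.

**(a)** If $R^{r-1}\le\epsilon$, finish with $x^k=P_B(p)$. Otherwise put
$$N=\big\lceil(R^{r-1}/\epsilon)^{(n-1)/r}\big\rceil.$$

**(b)** Compute $P_B(\gamma_B(l/N))$ for $0\le l<N$. Replace $p$ by a point with the least value of $g$ among $p$ and these points. Put $L=g(p)-\delta(1/N)$ and $i=1$.

**(c)** Put $t=i/N^2$, $z=\gamma_B(\theta)$, $y=P_B(z)$ and
$$\ell=g(y)+a\|y-z\|^r-\delta(t).$$
If $\ell>g(p)$, go to (e).

**(d)** Compute $x=\mathrm{Descent}(y)$. If $g(x)<\ell-\delta(t)$, set $p=x$ and go to (e). Otherwise finish, with $x^k=x$ if $x\in\operatorname{int}B$ and $g(x)\le0$, and with $x^k=\mathrm{Descent}(p)$ if not.

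**(e)** Increase $\theta$ by $t$ and $i$ by $1$. If $\theta<1$, go to (c).

**(f)** Cut $B$ along $H_B$ and replace $B$ by the half that contains $p$. Set $\theta=0$ and go to (a).

INTERRUPTION RULE: If any oracle call made in (c) or (d) returns a point with $g<L$, make that point the new $p$ and go to (f) at once.

The points $x^k$ are the *reported iterates*. All other points are auxiliary, but every oracle call is counted.

### 4.2. Existence of iterates

**Proposition 4.1.** *The sequence $\{x^k\}$ is well defined, and*
$$F(x^k)\preceq F(x^0),\qquad s(x^k)\le b\,2^{-k}\quad(k\ge1).$$
*Computing $x^1,\dots,x^k$ takes at most $K2^{k(n-1)/r}$ oracle calls, where $K$ depends only on $n,r,a,b$ and the size of $B_0$.*

*Proof.* If the algorithm stops at once, then $s(x^0)=0$ by (P2). Otherwise $g(p)<0$ by (P1), and $g(p)$ never increases afterwards. We claim that, throughout the run, $p\in C\cap B$ and
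$$g>g(p)\ \text{ on }C\cap\partial B,\qquad g>g(p)\ \text{ on }C\cap\gamma_B([0,\theta])\text{ if }\theta>0.\tag{4.3}$$

This holds initially by (H), and lowering $g(p)$ preserves it. Step (e) is reached only when $\ell>g(p)$, so it preserves (4.3) by (4.2).

On reaching (f), we have $g>g(p)$ on all of $C\cap H_B$. If $\theta\ge1$, this is (4.3). After an interruption, it holds because $g(p)<L$, while (b) and (4.2) give $g\ge L$ on $C\cap H_B$. The boundary of the new box lies in $\partial B\cup H_B$, so (f) also preserves (4.3).

By (4.3), the points $P_B(p)$ and $\mathrm{Descent}(p)$ lie in $\operatorname{int}B$, and $g$ is negative at both. So, however iteration $k$ finishes, $x^k\in\operatorname{int}B$ and $g(x^k)\le0$. Property (P2) gives $s(x^k)\le b\epsilon$.

It remains to count the calls. A *pass* runs from (b) until the next cut or the end of the iteration. Since $\sum_{i\le2N}i/N^2\ge1$, a pass visits (c) at most $2N$ times. Hence it contains at most $2N+1$ descents, and $t\le2/N$ throughout. We bound the total decrease of $g$ along these descents, leaving out an interrupting step.

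Consider a descent that ends with the assignment $p=x$ in (d). There $\delta(t)<\ell-g(x)$ and $\ell\le g(p_{\rm old})$, so
$$g(y)-g(x)\le\ell+\delta(t)-g(x)\le2\big(g(p_{\rm old})-g(x)\big).$$
Until an interruption we have $g(p)\ge L$. So these decreases add up to at most $2\delta(1/N)$.

A pass contains at most two other descents. Each starts at a value at most $L+\delta(1/N)+\delta(2/N)$ and, until an interruption, stays at or above $L$. Since
$$\delta(1/N)\le b\kappa^rR\epsilon,\tag{4.4}$$
the total decrease is $O(R\epsilon)$. The pass therefore makes $O(N+R\epsilon^{-1/(r-1)})$ calls.

Because $n\ge3$, we have $1/(r-1)\le(n-1)/r$. Also $R^{r-1}/\epsilon>1$ during a pass. Hence
$$R\epsilon^{-1/(r-1)}=(R^{r-1}/\epsilon)^{1/(r-1)}\le N\le2(R^{r-1}/\epsilon)^{(n-1)/r}.$$
The diameter $R$ is halved by every $n$ cuts. So iteration $k$ has finitely many passes, and their costs are bounded by a geometric series with sum $O(\epsilon^{-(n-1)/r})$. Summing over the iterations completes the proof. □

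### 4.3. Convergence Analysis

**Theorem 4.1.** *Let $n\ge3$ and assume (H). For any step oracle of order $r$, the whole sequence $\{x^k\}$ generated by Algorithm 4.1 converges to a Pareto-Clarke critical point $\bar x$ with $F(\bar x)\preceq F(x^0)$. For $\epsilon\in(0,1)$, an $\epsilon$-critical iterate is reported within $O(\epsilon^{-(n-1)/r})$ oracle calls.*

*Proof.* By Propositions 3.1 and 4.1, it suffices to prove that $\{x^k\}$ converges. We may assume that the algorithm does not stop at once.

Suppose first that infinitely many cuts occur. The boxes are nested, their diameters tend to zero, and $x^k$ lies in the box current at the end of iteration $k$. So $\{x^k\}$ converges.

Suppose now that the box $B$ is eventually fixed. From then on $\theta$ is nondecreasing and less than $1$, so it converges to some $\bar\theta$. For large $k$, iteration $k$ consists of a single pass that finishes in (d). Denote by $N_k,i_k,z_k,y_k,\ell_k$ the final values of the variables in this pass. Let $\tilde x_k$ be the point returned by the descent from $y_k$, and put $\delta_k=\delta(i_k/N_k^2)$.

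During iteration $k$, the parameter $\theta$ increases by $i_k(i_k-1)/(2N_k^2)$. These increments tend to zero and $N_k\to\infty$, so $i_k/N_k\to0$. By (4.4),
$$\delta_k=(i_k/N_k)^{r/(n-1)}\,\delta(1/N_k)=o(2^{-k}).\tag{4.5}$$
The iteration finishes because $g(\tilde x_k)\ge\ell_k-\delta_k$, that is,
$$\big(g(y_k)-g(\tilde x_k)\big)+a\|y_k-z_k\|^r\le2\delta_k.$$
Both terms on the left are nonnegative. Combining this with (4.1) and (4.5), we obtain
$$\|\tilde x_k-z_k\|\le\Big(\frac{2\delta_k}a\Big)^{1/r}+2^{-k/(r-1)}+\frac{2\delta_k}{a\,2^{-k}}\longrightarrow0.$$
Hence $\tilde x_k\to\gamma_B(\bar\theta)$.

Finally, we check that $x^k=\tilde x_k$ for large $k$. Put $c=\min\{0,\min_{C\cap\partial B}g\}$, with $\min\emptyset=+\infty$. By (4.3) and compactness, $c-g(p)$ is positive, and it never decreases. Since (d) was entered,
$$g(\tilde x_k)\le g(y_k)\le\ell_k+\delta_k\le g(p)+\delta_k<c$$
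for large $k$. Then $\tilde x_k\in\operatorname{int}B$ and $g(\tilde x_k)<0$, so $x^k=\tilde x_k$. □

### 4.4. A monotone variant

The iterates of Algorithm 4.1 improve on $x^0$, but they need not improve on each other. Monotonicity can be kept by using the subproblem of [2] with a free centre.

For $p\in\Omega(x^0)$ and $z\in\mathbb R^n$, let $S(z,p)$ denote any point $y\in\Omega(p)$ that satisfies (3.1) with $X=\Omega(p)$. For example, one may minimize $f_1+\frac\lambda2\|\cdot-z\|^2$ over the compact set $\Omega(p)$. The algorithm of [2] always takes $z=p$.

Let $a,b$ be as in Lemma 3.2. Let $\gamma$ map $[0,1]$ onto $B_0$ with $\|\gamma(t)-\gamma(t')\|\le\kappa'|t-t'|^{1/n}$. Start with $p=x^0$ and $\theta=0$. In iteration $k$, put $\epsilon=2^{-k}$ and $\varrho=\kappa'\epsilon^{1/n}$, and repeat the following round.

1. Put $z=\gamma(\theta)$ and replace $p$ by $S(z,p)$.
2. If $a\|p-z\|^2>b\varrho^2$, increase $\theta$ by $\epsilon$ and start a new round.
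3. Otherwise replace $p$ by $S(p,p)$. If this moves $p$ by at most $\epsilon$, finish with $x^k=p$.

**Theorem 4.2.** *Let $n\ge1$ and assume (H). This variant is well defined, $F(x^{k+1})\preceq F(x^k)$ and $s(x^k)\le b\,2^{-k}$ for $k\ge1$, and $\{x^k\}$ converges to a Pareto-Clarke critical point. Computing $x^1,\dots,x^k$ takes $O(4^k)$ subproblems.*

*Proof.* Let $y=S(z,p)$. For $w\in\Omega(y)$ we have $\Gamma(y,w)\ge0$, so (3.1) and (3.2) give
$$b\|w-z\|^2\ge a\|y-z\|^2.$$
Thus, when the test in step 2 holds, $\Omega(p)$ misses the closed ball of radius $\varrho$ about $z$. By induction, it misses $\gamma([0,\min\{\theta+\epsilon,1\}])$. Since $p\in\Omega(p)\subset B_0$, it follows that $\theta+\epsilon<1$. So $\theta$ stays below $1$, and it increases at most $1/\epsilon$ times in iteration $k$.

No objective ever increases. By (3.1) and (3.2) with $w=z=p$, a step 3 that does not finish the iteration lowers some objective by more than $a\epsilon^2$. Since $F$ is bounded on $B_0$, iteration $k$ has $O(\epsilon^{-2})$ rounds.

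If $y=S(p,p)$ and $w\in C\setminus\Omega(p)$, then $\Gamma(y,w)<0$. Together with (3.1) and (3.3), this gives $s(x^k)\le b\epsilon$. Finally,
$$\|x^k-\gamma(\theta)\|\le\epsilon+\varrho\sqrt{b/a}\to0,$$
and $\theta$ converges. Proposition 3.1 completes the proof. □

**Remark 4.2.** When $z\notin\Omega(p)$, computing $S(z,p)$ is a global problem even if $F$ is smooth and $\lambda$ is large. One answer can certify that a large ball misses a nonconvex sublevel set. The next section shows that, without information of this kind, Theorem 4.1 cannot be improved.

## 5. Optimality of the Complexity Bound

In this section, $n\ge2$ and $r\ge2$. We work with one objective $h$ on $C=\mathbb R^n$. The case of $m$ objectives follows by taking $F=h\mathbf 1$, for which $s=\|\nabla h\|$.

### 5.1. Methods

For a $C^r$ map $u$ on $\mathbb R^n$, put
$$[u]=\max_{1\le l\le r}\ \sup_x\|D^lu(x)\|.$$
Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

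Fix also $h_*(x)=\mu_*\,\omega(\|x\|)$. Here $\omega$ is smooth, $\omega(t)=t^{2r}$ on $[0,5]$, $\omega'>0$ on $(0,\infty)$, and $\omega'$ is eventually constant. We take $\mu_*>0$ so small that $[\psi_*h_*]<1$, where $\psi_*(x)=1-\chi(\|x\|/4)$. Define
$$\mathcal F=\{h\in C^r(\mathbb R^n):\ [h]\le1,\ h(x)=h_*(x)\text{ for }\|x\|>4\}.$$
Every $h\in\mathcal F$ is coercive and satisfies (H) with $\|x^0\|=5$ and $B_0=[-6,6]^n$.

A *query* is a triple $(z,\lambda,X)$, where $z\in\mathbb R^n$, $\lambda>1$, and $X$ is a nonempty closed convex set. Its *answer* is the minimizer $y$ of $h+\frac\lambda2\|\cdot-z\|^2$ over $X$, together with $h(y),Dh(y),\dots,D^rh(y)$. The choice $X=\{z\}$ gives ordinary derivative evaluations. The subproblem is strongly convex, so $y$ is characterized by
$$y=\operatorname{proj}_X\big(z-\nabla h(y)/\lambda\big).\tag{5.1}$$

At each time $t=1,2,\dots$, a *method* makes one query and then reports an iterate $x^t$, which may repeat an earlier one. Its choices may depend in any measurable way on a random seed and on the answers received so far.

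For bookkeeping, we treat each report as an additional query with $X=\{x^t\}$. The points returned by all the queries are called the *contact points* $c_1,c_2,\dots$. Thus $c_{2t}=x^t$. By (5.1) and induction, the following holds for each value of the seed.

**(L)** If $h,h'\in\mathcal F$ agree near the contact points $c_1,\dots,c_l$ of the run on $h$, then the run on $h'$ has the same $c_1,\dots,c_l$ and the same next query.

### 5.2. Construction of a hard objective

Fix a method. We first show that a small change of variables keeps it from hitting the critical point exactly.

**Lemma 5.1.** *Let $G$ be smooth with $\nabla G(0)=0$, let $\Phi_1$ be a smooth diffeomorphism of $\mathbb R^n$, and let $V$ be an open ball containing $\Phi_1^{-1}(0)$. For $\eta_0>0$, put*
$$\mathcal D=\{\Phi_1+\Theta:\ \Theta\in C_c^\infty(V;\mathbb R^n),\ [\Theta]<\eta_0\}.$$
*Assume that each $\Phi\in\mathcal D$ is a diffeomorphism with $G\circ\Phi\in\mathcal F$. Then, for all $l\ge0$ and $\eta>0$, there is $\Phi\in\mathcal D$ such that the run on $G\circ\Phi$ satisfies*
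$$\Pr\big(\Phi^{-1}(0)\in\{c_1,\dots,c_l\}\big)<\eta.$$

*Proof.* Each $\Phi\in\mathcal D$ is a bijection that agrees with $\Phi_1$ outside $V$, so $\Phi^{-1}(0)\in V$. We use induction on $l$, the case $l=0$ being trivial.

Suppose that $\Phi$ works for $l$, and let $p=\Phi^{-1}(0)$. Choose a closed ball $V'\subset V$ centred at $p$, so small that the event
$$A=\{c_i\in V'\text{ for some }i\le l\}$$
still has probability less than $\eta$. Let $\zeta$ be a smooth function supported in $V'$ and equal to $1$ near $p$.

Let $(z,\lambda,X)$ be query number $l+1$ in the run on $G\circ\Phi$. The random point $\operatorname{proj}_X(z)$ has at most countably many atoms. So there are points $p'$ arbitrarily close to $p$ with $\Pr(\operatorname{proj}_X(z)=p')=0$. For such a $p'$ close enough to $p$, the map
$$\Phi'=\Phi-\zeta\,\Phi(p')$$
lies in $\mathcal D$ and sends $p'\in V'$ to $0$.

Outside $A$, property (L) shows that the run on $G\circ\Phi'$ has the same $c_1,\dots,c_l$, none of which equals $p'$, and the same next query. The gradient of $G\circ\Phi'$ vanishes at $p'$. By (5.1), $c_{l+1}=p'$ would therefore force $\operatorname{proj}_X(z)=p'$, which has probability zero. So $\Phi'$ works for $l+1$. □

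The hard objective is built in stages. At each stage it has a single critical point, and a long thin region is set aside in which it can later be flattened.

**Definition 5.2.** A *configuration* consists of smooth maps $G,\Phi,\psi$ on $\mathbb R^n$ and an open convex set $Z\ni0$. We write
$$h=G\circ\Phi,\quad\hat h=(\psi G)\circ\Phi,\quad p=\Phi^{-1}(0),\quad U=\Phi^{-1}(Z),\quad E=\Phi^{-1}(\operatorname{supp}(1-\psi)),$$
and we require the following.

**(C1)** $G(0)=0$, $\langle\nabla G(\xi),\xi\rangle>0$ for $\xi\ne0$, and $G=h_*$ outside a compact set.

**(C2)** $\Phi$ is a diffeomorphism equal to the identity outside a compact set.

**(C3)** $\psi$ takes values in $[0,1]$, is nondecreasing along rays from $0$, and vanishes on $Z$. For some $\mu>0$, $G(\xi)=\mu\|\xi\|^{2r}$ on $\operatorname{supp}(1-\psi)$.

**(C4)** $U$ contains a point at distance greater than $1$ from $p$.

**(C5)** $[\hat h]<1$, $E\subset\{\|x\|\le4\}$, and $h(x)=h_*(x)$ for $\|x\|>4$.

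In a configuration, $p\in U\subset E$, the set $E$ is compact, $h\ge0$, and $p$ is the only critical point of $h$. An example is $G=h_*$, $\Phi=\mathrm{Id}$, $\psi=\psi_*$ and $Z=\{\|\xi\|<2\}$.

From now on, $\{e_t\}$ is a sequence of positive numbers with
$$\liminf_{t\to\infty}t^{r/(n-1)}e_t=0.\tag{5.2}$$

**Proposition 5.3.** *For every configuration and every $\eta\in(0,1)$, there are a time $t$ with $e_t\le\eta$ and a new configuration, marked by primes, such that:*

*(i) $E'\subset U$, $h'\in\mathcal F$, and $h'=h$ outside $E$;*

*(ii) $[h'-\hat h]\le\eta$ and $[\hat h'-\hat h]\le\eta$;*

*(iii) $\|p'-p\|>1$;*

*(iv) $\|\nabla h'(x)\|\ge e_t/\eta$ whenever $\|x-p'\|\ge1/4$;*

*(v) with probability at least $1-\eta$, the first $2t$ contact points of the run on $h'$ lie outside $E'$.*

*Proof.* **Step 1: moving the critical point.** Choose $q\in U$ with $\|q-p\|>1$. Choose open balls $V,V_0\subset U$, centred at $q$ and $p$ respectively, at distance greater than $1$ from each other.

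Take a smooth vector field with compact support in $Z$ that equals $-\Phi(q)$ near the segment $[0,\Phi(q)]$. Let $\Psi$ be its time-one map and put $\Phi_1=\Psi\circ\Phi$. Then $\Phi_1(q)=0$, and $\Phi_1=\Phi$ outside $U$.

Let $\Lambda\ge1$ be a Lipschitz constant of $\Phi_1^{-1}$. Define $\mathcal D$ as in Lemma 5.1, with $\eta_0=1/(2\Lambda)$. Each $\Phi'\in\mathcal D$ can be written as $(\mathrm{Id}+\Theta\circ\Phi_1^{-1})\circ\Phi_1$, so it is a diffeomorphism with a $2\Lambda$-Lipschitz inverse. It agrees with $\Phi$ outside $U$, and hence $\Phi'(U)=Z$. Its zero $p'$ lies in $V$, which gives (iii).

Write $\Phi_1(p)=\rho u_0$, with $\rho>0$ and $\|u_0\|=1$. Since $Z$ is open and convex, we can fix $\beta\in(0,1)$ such that every unit vector $u$ with $\|u-u_0\|\le2\beta$ satisfies
$$[0,(\rho+\beta)u]\subset Z,\qquad\rho u\in\Phi_1(V_0).\tag{5.3}$$
Below, $c$, $c'$ and $K$ denote positive constants that depend only on $\eta$ and the objects fixed so far. The value of $K$ may change from line to line.

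**Step 2: flattening.** For $\nu\in(0,1)$, put
$$G'=\big(\nu+(1-\nu)\psi\big)G.$$
Since $\psi$ is nondecreasing along rays,
$$\langle\nabla G'(\xi),\xi\rangle\ge\nu\langle\nabla G(\xi),\xi\rangle.\tag{5.4}$$
So $G'$ satisfies (C1). Moreover, $G'(\xi)=\nu\mu\|\xi\|^{2r}$ on $Z$.

Let $\Phi'\in\mathcal D$ and $h'=G'\circ\Phi'$. The functions $(\psi G)\circ\Phi'$ and $\hat h$ agree outside $U$, and both vanish on $U$. Therefore
$$h'=\hat h+\nu\,\big((1-\psi)G\big)\circ\Phi',\qquad[h'-\hat h]\le K\nu.\tag{5.5}$$
In particular, $h'=h$ outside $E$.

If $\|x-p'\|\ge1/4$, then $\|\Phi'(x)\|\ge1/(8\Lambda)$. By (C1), the radial derivative of $G$ has a positive lower bound on $\{\|\xi\|\ge1/(8\Lambda)\}$. So (5.4) gives $\|\nabla h'(x)\|\ge c\nu$.

For a time $t$, set
$$\nu=\frac{e_t}{c\eta},\qquad\alpha=c'\,t^{-1/(n-1)}.$$
Here $c'\le\beta$ is so small that, for every $t$, the cap $\{u:\|u\|=1,\ \|u-u_0\|\le\beta\}$ contains at least $4t/\eta$ points at mutual distances greater than $2\alpha$. The choice of $\nu$ gives (iv), and
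$$\nu\le\nu\alpha^{-r}\le K\,t^{r/(n-1)}e_t.$$

By (5.2), we can choose $t$ to make the right side as small as we wish. We choose it so that $e_t\le\eta$, $\nu<1$, and the bounds in (5.5) and in (5.6) below are less than $\min\{\eta,1-[\hat h]\}$. The constants in these two bounds do not depend on $t$ or on any later choice. Then $h'\in\mathcal F$ for every $\Phi'\in\mathcal D$.

**Step 3: finding an unexplored cone.** Apply Lemma 5.1 to $G'$, with $l=2t$ and with $\eta/2$ in place of $\eta$. This fixes $\Phi'$. Choose $\tau>0$ so small that $\{\|\xi\|\le\tau\}\subset Z$ and the run on $h'$ satisfies
$$\Pr\big(\|\Phi'(c_i)\|\le\tau\text{ for some }i\le2t\big)<\eta/2.$$

Each of the separated points $u$ of Step 2 defines a cone
$$\Big\{\xi\ne0:\ \Big\|\frac\xi{\|\xi\|}-u\Big\|\le\alpha\Big\}.$$
There are at least $4t/\eta$ such cones and they are disjoint. The points $\Phi'(c_1),\dots,\Phi'(c_{2t})$ meet at most $2t$ of them. So some cone is met with probability at most $\eta/2$. Fix its axis $u$, and define $\psi'(0)=0$ and
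$$\psi'(\xi)=\Big(1-\chi\Big(\frac{\|\xi\|}\tau\Big)\Big)\Big(1-\chi\Big(\frac1\alpha\Big\|\frac\xi{\|\xi\|}-u\Big\|\Big)\,\chi\Big(\frac{\|\xi\|-\rho}\beta\Big)\Big).$$

This function is smooth and nondecreasing along rays. It vanishes on an open convex neighbourhood $Z'$ of the segment $[0,\rho u]$. The support of $1-\psi'$ lies in the union of the ball $\{\|\xi\|\le\tau\}$ and the chosen cone truncated at radius $\rho+\beta$. This proves (v).

By (5.3), that support lies in $Z$. This gives (C3) and $E'\subset U$, and completes (i). Also $\Phi'=\Phi_1$ on $V_0$, so $(\Phi')^{-1}(\rho u)$ lies in $U'\cap V_0$. Since $p'\in V$, condition (C4) holds.

**Step 4: the derivative bound.** For $\xi\ne0$ in the bounded set $Z$ and $0\le l\le r$, the chain rule gives
$$\|D^l\psi'(\xi)\|\le K(\alpha\|\xi\|)^{-l}.$$
The constant does not depend on $\tau$, because the first factor of $\psi'$ varies only where $\tau/2\le\|\xi\|\le\tau$. Since $G'=\nu\mu\|\cdot\|^{2r}$ on $Z$, the Leibniz rule yields $[(1-\psi')G']\le K\nu\alpha^{-r}$.

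Now $\hat h'=h'-((1-\psi')G')\circ\Phi'$ and $[\Phi']\le[\Phi_1]+1$. Together with (5.5), this gives
$$[\hat h'-\hat h]\le K\nu\alpha^{-r}.\tag{5.6}$$
By the choice of $t$, both (ii) and (C5) follow. □

### 5.3. The lower bound

**Theorem 5.1.** *Let $n\ge2$ and $r\ge2$, and let $\{e_t\}$ satisfy (5.2). For every method there is $h\in\mathcal F$, all of whose critical points are global minimizers, for which the following holds with probability one: if*
$$\min_{1\le i\le t}\|\nabla h(x^i)\|=O(e_t),\tag{5.7}$$
*then the sequence $\{x^t\}$ does not converge. The constant in (5.7) may depend on $h$ and on the seed.*

*Proof.* Start from the example after Definition 5.2. Apply Proposition 5.3 repeatedly, with $\eta=2^{-j}$ for $j=1,2,\dots$. We obtain times $t_j$ and configurations with data $h_j,\hat h_j,p_j,U_j,E_j$.

All the functions $h_j$ and $\hat h_j$ agree outside a fixed ball. By (ii), the sequence $\{\hat h_j\}$ is Cauchy in $C^r$, and $\{h_j\}$ has the same limit $h$. Then $h\in\mathcal F$ and $h\ge0$. By (i), we have $E_{j+1}\subset U_j\subset E_j$, and $h=h_j$ outside $E_j$.

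The nonempty compact set $\bigcap_jE_j$ lies in every $U_j$, where $\hat h_j$ vanishes. So $h=0$ on this set. If $x\notin E_j$ for some $j$, then $\nabla h(x)=\nabla h_j(x)\ne0$. Hence every critical point of $h$ is a global minimizer.

By (v) and the Borel-Cantelli lemma, almost every seed has the following property. For all large $j$, the first $2t_j$ contact points of the run on $h_j$ lie outside $E_j$. Fix such a seed. By (L), for large $j$ the runs on $h$ and $h_j$ agree up to time $t_j$, and
$$\nabla h(x^i)=\nabla h_j(x^i)\ne0\quad\text{for }1\le i\le t_j.\tag{5.8}$$

Suppose that (5.7) holds with a constant $K$. Choose $i_j\le t_j$ with $\|\nabla h(x^{i_j})\|\le Ke_{t_j}$. These gradients tend to zero, and by (5.8) they are nonzero for large $j$. So $i_j\to\infty$.

For large $j$ we also have $K<2^j$. Then (iv) and (5.8) force $\|x^{i_j}-p_j\|<1/4$. By (iii),
$$\|x^{i_{j+1}}-x^{i_j}\|>1/2$$
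for all large $j$. Thus $\{x^t\}$ does not converge. □

Say that a method is *fully convergent with rate $\{e_t\}$* on a class of problems if, for each problem in the class, with positive probability its iterates converge and $\min_{1\le i\le t}s(x^i)=O(e_t)$. As before, $t$ counts the queries.

**Corollary 5.4.** *Let $n\ge3$ and $m\ge1$. Fix $x^0$ with $\|x^0\|=5$, and let $B_0=[-6,6]^n$. Consider either of the following classes of problems (1.1) satisfying (H).*

*(A) All locally Lipschitz $F$ and closed $C$. A query is an evaluation of $F$ or an inexact proximal step (3.4), with fixed $\lambda>0$ and $\sigma\in[0,1)$, and any admissible answer may be returned. In this case put $r=2$.*

*(B) All $F\in C^r$ with $[f_i]\le1$ for every $i$, and $C=\mathbb R^n$. A query is an evaluation of $F$ and its derivatives up to order $r$.*

*For any positive sequence $\{e_t\}$, a fully convergent method with rate $\{e_t\}$ exists on the class if and only if*
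$$\liminf_{t\to\infty}t^{r/(n-1)}e_t>0.$$

*Proof.* Run Algorithm 4.1 with the corresponding oracle of Proposition 3.4. Each call takes at most two queries. After each query, report the latest $x^k$. By Theorem 4.1, this deterministic method is fully convergent with rate $t^{-r/(n-1)}$. This proves sufficiency.

For necessity in (B), apply Theorem 5.1 with $F=h\mathbf 1$. In (A), take $C=\mathbb R^n$ and $F=\frac\lambda2h\mathbf 1$. The answer to the query $(z,2,B)$ for $h$ then satisfies (3.4), so Theorem 5.1 applies again. □

**Corollary 5.5.** *Let $r\ge2$, $q>0$ and $n>qr+1$. Suppose that, for every $h\in\mathcal F$, a method almost surely reports an $\epsilon$-critical point within $O(\epsilon^{-q})$ queries as $\epsilon\to0$. Then, for some $h\in\mathcal F$, its iterates almost surely fail to converge.*

*Proof.* The hypothesis gives (5.7) with $e_t=t^{-1/q}$, and this sequence satisfies (5.2). □

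## 6. Conclusion

Amir and Petrot [2] obtained full convergence of an inexact multiobjective proximal point algorithm under quasiconvexity. We have shown that, under (H), a different choice of proximal centres gives convergent reported iterates for every locally Lipschitz problem, with a fixed relative error $\sigma<1$.

For $n\ge3$, the exact cost of this guarantee is of order $\epsilon^{-(n-1)/2}$ box-constrained proximal steps. For $C^r$ objectives it is of order $\epsilon^{-(n-1)/r}$ derivative evaluations. In the proximal and $C^2$ settings, the classical $O(\epsilon^{-2})$ bound is therefore compatible with full convergence in dimensions $3$, $4$ and $5$, and in no higher dimension.

Within the query model of Section 5, a method whose complexity exponent does not depend on the dimension cannot be fully convergent on all $C^r$ problems in all dimensions. Some further assumption on the objective, such as quasiconvexity or the Kurdyka-Łojasiewicz inequality, is necessary for every such method.
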